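\documentclass[letterpaper,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\npnp}{\ensuremath{\mathrm{NP}^{\mathrm{NP}}}}
\newcommand{\pdc}{\textnormal{\textsc{PD-Committee}}}
\newcommand{\cdel}{\textnormal{\textsc{Clique-Deletion}}}
\newcommand{\vc}{\textnormal{\textsc{Vertex-Cover}}}
\newcommand{\clique}{\textnormal{\textsc{Clique}}}
\newcommand{\constpdc}{\textnormal{\textsc{Constant-PD-Committee}}}
\newcommand{\unitpdc}{\textnormal{\textsc{Unit-PD-Committee}}}
\newcommand{\perfpdc}{\textnormal{\textsc{Perfect-PD-Committee}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Hardness of Proportionality Degree\\ in Committee Elections}
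\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Janeczko and Faliszewski proved that it is both $\np$-hard and
  $\conp$-hard to decide whether an approval election has a committee
  with a prescribed proportionality degree. We obtain both claims from
  one short reduction, using only the $\np$-hardness of \vc{} and
  \clique{}. Their hardness result for the unit degree follows from a
  direct observation about cubic graphs. With one more padding step, we
  also get $\np$-completeness for every constant positive rational
  degree, and we derive Ai and Tao's $\npnp$-completeness theorem for
  the perfect degree from Rutenburg's theorem on destroying cliques.
\end{abstract}

\section{Introduction}

Suppose that a society of $100$ members elects a board of ten, and that
each member may approve any number of nominees. If $30$ members agree on
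three nominees, then they may well expect to approve, on average, three
people on the board. For a single such group this is easy to arrange.
However, there may be very many groups with similar claims, they may
overlap, and sometimes no board satisfies them all. We would like to
know how hard it is to tell when one does.

Groups that are large and unanimous enough to claim $\ell$ seats are
called $\ell$-cohesive \citep{jr}. Their average satisfaction was
studied by \citet{pjr} and \citet{ejr}, and it underlies the notion of
\emph{proportionality degree} (PD); see also \citet{skowron}. A
committee has PD $f$ if, for each $\ell$, the members of each
$\ell$-cohesive group approve at least $f(\ell)$ winners on average. The
\pdc{} problem asks if such a committee exists. The main result of
\citet{jf} is that this problem is both $\np$-hard and $\conp$-hard.
They also place it in $\npnp$, and show that it becomes $\np$-complete
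when $f$ must be constant, already for $f \equiv 1$.

Their hardness proof consists of three reductions. The first leads from
\textsc{Balanced-Biclique} to detecting a cohesive group, and the second
from there to the complement of \pdc{}. The third gives $\np$-hardness.
It starts from a regular variant of exact cover and double counts the
satisfaction of all the cohesive groups, to show that every constraint
is tight. Recently, \citet{at} proved $\npnp$-completeness, even for the
perfect PD, $f(\ell)=\ell$, which is also known as average justified
representation. They use a specially designed set system and a chain of
three reductions, which leads from quantified satisfiability through two
auxiliary voting problems. On related questions, \citet{ir} showed
$\np$-hardness when every member of a cohesive group must be satisfied,
and \citet{bf} used \vc{} to show hardness of justified representation
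under modified quotas.

Our starting point is to look at the candidates who are \emph{not}
elected. We let each edge of a graph vote against its two endpoints.
After padding, the cohesive groups that matter are the cliques of a
given size, and such a group is satisfied exactly if one of the
candidates it opposes is left out. The losers must therefore meet all
these cliques. Our contributions are as follows:
\begin{enumerate}
\item We prove that \pdc{} is $\np$-hard and $\conp$-hard by a single
  reduction, with no intermediate voting problem
  (Theorem~\ref{thm:main}). The only outside facts that it needs are
  the $\np$-hardness of \vc{} and of \clique{}.

\item We prove $\np$-hardness for every $f$ with $f(1)=1$ without
  double counting. When the edges of a cubic graph vote \emph{for} their
  endpoints and there are three voters per seat, the committees with PD
  $f$ are exactly the vertex covers of the required size
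  (Theorem~\ref{thm:unit}).

\item With one more padding step, we reprove the theorem of \citet{at}
  (Theorem~\ref{thm:perfect}). Here part of the saving comes from
  starting at a graph problem that \citet{rutenburg} showed to be
  $\npnp$-complete. We also prove $\np$-completeness for each constant
  positive rational PD (Theorem~\ref{thm:constants}); \citet{jf} left
  the constants below~$1$ open.
\end{enumerate}

Several ingredients are borrowed. Joining each edge to the vertices that
it misses is the idea of the classic reduction from \clique{} to
\textsc{Balanced-Biclique} \citep{johnson}. Using as many seats as
voters, and padding with empty ballots, both appear in the work of
\citet{jf}, and so do the two membership arguments, which we include for
completeness. What we add is the use of the losing candidates to encode
a vertex set, which lets one election carry both kinds of hardness.

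\section{Preliminaries}

An election $E=(C,V)$ has a set $C$ of candidates and a collection $V$
of $n$ voters, each of whom approves a subset of $C$. A voter is
\emph{full} if she approves all the candidates, and \emph{blank} if she
approves none. A committee is a subset of $C$, and a voter's
\emph{satisfaction} is the number of its members that she approves. We
abbreviate $\{1,\ldots,k\}$ as $[k]$.

\paragraph{Proportionality Degree.}
For a committee size $k$, we call $n/k$ the \emph{quota}. Given
$\ell\in[k]$, a group of voters is \emph{$\ell$-cohesive} if it has at
least $\ell n/k$ members and at least $\ell$ candidates are approved by
all of them. Such a group is also cohesive at every level below $\ell$,
and it contains no blank voter.

\begin{definition}
  A size-$k$ committee has PD $f$ if, for all $\ell\in[k]$, no
  $\ell$-cohesive group has average satisfaction below $f(\ell)$.
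\end{definition}

\paragraph{Computational Complexity.}
All our reductions are polynomial-time many-one reductions, and all our
graphs are simple. A $t$-clique is a set of $t$ pairwise adjacent
vertices.

\begin{definition}
  The input of \cdel{} is a graph $G$ with integers $b\ge 0$ and
  $t\ge 2$. The question is whether some set of at most $b$ vertices
  meets every $t$-clique of $G$.
\end{definition}

We write $p$ for the number of vertices of $G$, and we assume that
$b,t<p$, since the other instances are trivial. For $t=2$ the problem is
\vc{}, and for $b=0$ it is the complement of \clique{}. Hence it is both
$\np$-hard and $\conp$-hard \citep{karp}. We also use the fact that
\vc{} is $\np$-hard on cubic graphs, where each vertex has degree
exactly three \citep{gjs,mohar}.

Finally, \cdel{} is $\npnp$-complete (\citealp{rutenburg}; see also
\citealp[Theorem~6]{gw}). We need this only for the two
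$\npnp$-hardness claims, in Corollary~\ref{cor:sigma} and
Theorem~\ref{thm:perfect}.

\section{Finding a Committee with a Given PD}

In this section we prove the main result of \citet{jf}, together with
its companions (Theorems~4.1--4.4 in the arXiv version of their paper).

\begin{definition}
  The input of \pdc{} is an election, a committee size $k$, and the list
  of values of a function $f\colon[k]\to\mathbb{Q}$. The question is
  whether some size-$k$ committee has PD $f$.
\end{definition}

\begin{theorem}\label{thm:main}
  \cdel{} reduces to \pdc{}. Consequently, \pdc{} is $\np$-hard and
  $\conp$-hard.
\end{theorem}

\begin{proof}
  Given an instance $(G,b,t)$, let
  \[
    r=p^2,\qquad s=\binom{t}{2},\qquad k=rp-b,\qquad L=r(p-t).
  \]
  The candidates are $r$ copies of each vertex, so a size-$k$ committee
  leaves out exactly $b$ of them. Each edge is a voter, who approves
  everyone except the copies of its two endpoints. We add $L-s$ full
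  voters, and then blank voters until there are $k$ voters in total.
  (This is possible because $L\ge r>s$, and $k-L=rt-b>r$ exceeds the
  number of edges.) We set $f(\ell)=0$ for $\ell<L$, and
  \[
    f(\ell)=k-\frac{(t-1)(rt-1)}{L}\qquad\text{for }\ell\ge L.
  \]
  Thus only the $L$-cohesive groups matter.

  The quota is $1$, so an $L$-cohesive group has at least $L$ members,
  and at least $s$ of them are edges. These edges touch at most $t$
  vertices, as otherwise they would agree on fewer than $r(p-t)=L$
  candidates. Since $s=\binom t2$, the group consists exactly of the
  edges of some $t$-clique $K$ and all the full voters. Conversely, each
  $t$-clique yields an $L$-cohesive group in this way.

  In the group of $K$, each copy of a vertex of $K$ is disapproved by
  exactly $t-1$ of the $L$ members, and every other candidate is
  approved by all of them. So, if a committee contains $w$ of these $rt$
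  copies, then the group has average satisfaction $k-(t-1)w/L$. This is
  at least $f(L)$ exactly if $w\le rt-1$.

  Hence a committee has PD $f$ if and only if it leaves out a copy of
  some vertex of each $t$-clique. As it leaves out $b$ candidates, such
  a committee exists if and only if some set of at most $b$ vertices
  meets all the $t$-cliques.
\end{proof}

The function used above is nondecreasing, and its values lie between $0$
and $k$ because $(t-1)(rt-1)/L<t^2<k$. The matching upper bound is read
off the definition.

\begin{theorem}\label{thm:upper}
  \pdc{} belongs to $\npnp$.
\end{theorem}

\begin{proof}
  We ask if there \emph{exists} a size-$k$ committee such that
  \emph{for all} $\ell\in[k]$ and all groups $X$ of voters, either $X$
  is not $\ell$-cohesive or its average satisfaction is at least
  $f(\ell)$. The condition after the two quantifiers can be tested in
  polynomial time.
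\end{proof}

Together with the theorem of \citet{rutenburg}, these two results give
the exact complexity of the problem, which was first established by
\citet{at}.

\begin{corollary}\label{cor:sigma}
  \pdc{} is $\npnp$-complete.
\end{corollary}

Let us now restrict the function. In \constpdc{}, the function $f$ is
still given in the input, but it must be constant. For a fixed function
$f$ on the positive integers, $f$-\pdc{} is the variant whose input is
just the election and $k$. We call it \unitpdc{} for $f\equiv1$, and
\perfpdc{} for $f(\ell)=\ell$.

\begin{theorem}\label{thm:const-np}
  \constpdc{} belongs to $\np$.
\end{theorem}

\begin{proof}
  Guess a committee. As $f$ is constant, we only need to test the
  $1$-cohesive groups. Among those whose members all approve a given
  candidate $c$, the lowest average is attained by the
  $\lceil n/k\rceil$ least satisfied supporters of $c$. We test this one
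  group for each candidate with at least $n/k$ supporters.
\end{proof}

\begin{theorem}\label{thm:unit}
  If $f(1)=1$, then $f$-\pdc{} is $\np$-hard.
\end{theorem}

\begin{proof}
  We are given a cubic graph and ask if it has a vertex cover of size
  $k\le p$. We may assume that there are at most $3k$ edges, since
  otherwise the answer is ``no.'' The candidates are the vertices, each
  edge is a voter who approves its two endpoints, and blank voters bring
  the number of voters up to $3k$. The committee size is $k$.

  The quota is $3$ and each candidate has three supporters. So the
  cohesive groups are exactly the triples of edges at a common vertex,
  and they are cohesive at level $1$ only. For a committee $W$, the
  triple at $u$ has total satisfaction at least $3$ if $u\in W$. If
  $u\notin W$, then its total satisfaction is the number of neighbors of
  $u$ in $W$. Thus $W$ has PD $f$ exactly if each vertex outside $W$ has
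  all three neighbors in $W$, that is, exactly if $W$ is a vertex cover.
\end{proof}

\begin{corollary}
  \unitpdc{} and \constpdc{} are $\np$-complete, and \perfpdc{} is
  $\np$-hard.
\end{corollary}

\section{Perfect and Constant PD Functions}

The proof of the main result is now complete. In this section we show
that variants of the same two elections give sharper statements for
fixed functions. As we can no longer adjust $f$, we adjust the quota
instead. We say that a committee has \emph{PD $f$ for quota $q$} if, for
every $\ell\ge1$, every group of at least $\ell q$ voters who agree on
at least $\ell$ candidates has average satisfaction at least $f(\ell)$.

\citet{at} also treat the quota as a separate parameter and then reduce
to the standard one, so the idea of the next lemma is not new. Its proof
uses candidates with overlapping support, as do the known examples of
elections without a perfect-PD committee \citep{ejr,jf}.

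\begin{lemma}\label{lem:quota}
  Let $E=(C,V)$ be an election, let $h\in[|C|]$, and let $q$ be a
  positive integer with $1/q<f(1)\le1$. In time polynomial in $q$ and
  the size of $E$, we can form an election $E'$ and a committee size $k$
  such that $E'$ has a size-$k$ committee with PD $f$ if and only if $E$
  has a size-$h$ committee with PD $f$ for quota $q$.
\end{lemma}

\begin{proof}
  Let $n=|V|$ and $k=2n+h$. We extend $E$ with $qh$ blank voters and
  with $n$ disjoint blocks. A block has two new candidates and $2q-1$
  new voters. One of these voters approves both candidates, $q-1$
  approve only the first, and $q-1$ approve only the second. There are
  now $n+qh+n(2q-1)=qk$ voters, so the quota is $q$.

  A cohesive group that is not contained in $V$ consists of the $q$
  supporters of a new candidate, and is cohesive at level $1$ only. Its
  average satisfaction is at least $1$ if this candidate is elected, and
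  at most $1/q$ otherwise. Hence a size-$k$ committee has PD $f$ exactly
  if it contains all $2n$ new candidates and its other $h$ members have
  PD $f$ for quota $q$ in $E$.
\end{proof}

\subsection{Perfect PD}

Here the edges again vote against their endpoints, but we copy the
voters rather than the candidates.

\begin{theorem}[\citealp{at}]\label{thm:perfect}
  \perfpdc{} is $\npnp$-complete.
\end{theorem}

\begin{proof}
  Membership follows from Theorem~\ref{thm:upper}. For hardness, take an
  instance $(G,b,t)$ of \cdel{}. We first arrange that $b=t-1$. While
  $b<t-1$, we add a disjoint $t$-clique to $G$ and increase $b$ by one.
  While $b>t-1$, we add $b+1$ pairwise nonadjacent vertices, join them
  to all the old ones, and increase $t$ by one. Neither step changes the
  answer. For the second one, note that each $(t+1)$-clique contains an
  old $t$-clique, and that after any $b$ deletions a new vertex remains
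  to extend each surviving old $t$-clique (this use of $b+1$ twins is
  standard; see \citealp{gw}). We may now assume that $t\ge3$, because
  the case $t=2$, $b=1$ is easy.

  For the resulting graph, let $s=\binom t2$, $L=p-t$, $q=2s-1$, and
  $h=p-b=L+1$. The candidates are the vertices. For each edge there are
  $L$ voters who approve everyone except its endpoints, and there are
  $L(s-1)$ full voters. By Lemma~\ref{lem:quota}, it suffices to show
  that a size-$h$ committee $W$ has perfect PD for quota $q$ exactly if
  the $b$ vertices outside $W$ meet all the $t$-cliques.

  Every voter has satisfaction at least $h-2=L-1$, so the levels below
  $L$ impose no constraint. A group of at least $Lq$ voters includes at
  least $Ls$ edge voters, and so it involves at least $s$ distinct
  edges. If it agrees on $L$ candidates, then these edges touch at most
  $t$ vertices. Therefore the groups at levels $\ell\ge L$ are exactly
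  those made of all the full voters and all the voters for the edges of
  a $t$-clique $K$. Each has $Lq$ members, so $\ell=L$, and its average
  satisfaction is
  \[
    h-\frac{L(t-1)\,|K\cap W|}{Lq}
    \;=\; L+1-\frac{(t-1)\,|K\cap W|}{t(t-1)-1}.
  \]
  This is at least $L$ if and only if $|K\cap W|<t$.
\end{proof}

\subsection{Constant PD}

Letting the edges vote for their endpoints settles every positive
rational constant.

\begin{theorem}\label{thm:constants}
  For each fixed rational $x>0$ and $f\equiv x$, the problem $f$-\pdc{}
  is $\np$-complete.
\end{theorem}

\begin{proof}
  Membership follows from Theorem~\ref{thm:const-np}. Write
  $x=\alpha+j$, where $0<\alpha\le1$ and $j\ge0$ is an integer, and fix
  an integer $q>1/\alpha$. We are given a graph and ask if it has a
  vertex cover of size $h\in[p]$. The candidates are the vertices, and
  for each edge there are $q$ voters who approve its endpoints. A vertex
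  cover gives each voter satisfaction at least $1$, whereas the $q$
  voters of an uncovered edge have satisfaction $0$. So the committees
  with constant PD $\alpha$ for quota $q$ are the vertex covers. Let
  $E'$ and $k$ be as in the proof of Lemma~\ref{lem:quota}. Then $E'$
  has a size-$k$ committee with PD $\alpha$ exactly if the cover exists.

  Now add $j$ candidates, approved by all the nonblank voters of $E'$,
  and add $jq$ blank voters. With committee size $k+j$, the quota is
  still $q$. A size-$h$ cover, together with all the candidates that are
  not vertices, gives each nonblank voter satisfaction at least
  $j+1\ge x$. Conversely, take a committee of size $k+j$ with PD $x$,
  and drop $j$ of its members so that only candidates of $E'$ remain.
  Each satisfaction falls by at most $j$, and each cohesive group of
  $E'$ was cohesive in the extended election. So the remaining committee
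  has PD $\alpha$ in $E'$, and the cover exists.
\end{proof}

\section{Conclusions and Future Work}

The $\np$-hardness and the $\conp$-hardness of \pdc{} are the cases
$t=2$ and $b=0$ of one reduction, in which the $b$ losing candidates
have to meet all the $t$-cliques of a graph. Our constructions say
nothing about candidate interval or voter interval elections, for which
\citet{jf} also raised the question of complexity. It would be
interesting, too, to classify all the fixed functions $f$, beyond the
constant and the perfect ones, by the complexity of $f$-\pdc{}.

\end{document}
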